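# The approximability of clustered segmentation: two, three, and more segments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In clustered segmentation, the dimensions of a multidimensional sequence are divided into $c$ clusters, and each cluster is cut into $k$ segments of its own. Gionis, Mannila and Terzi showed that minimizing the squared error is NP-hard when $c$ and $k$ are both unbounded. We determine the approximation class of this problem for every fixed $k$, with $c$ part of the input and assuming P ≠ NP.

For $k=2$ the problem is NP-hard and has a polynomial-time approximation scheme. For $k=3$ it has a constant-factor approximation but no approximation scheme. For $k\ge4$ no finite approximation ratio is achievable in polynomial time, and the same holds for every fixed $c\ge2$ when $k$ is part of the input. The algorithms are deterministic and use no extra clusters or segments. All lower bounds hold for binary sequences.

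## 1. INTRODUCTION

A segmentation summarizes a sequence by a few constant pieces. When the sequence has many dimensions, they need not all change at the same positions. Gionis, Mannila and Terzi [12] therefore proposed to cluster the dimensions and segment each cluster separately. They proved that the resulting problem is NP-hard and designed four heuristics for it.

Their reduction needs a number of segments that grows with the input, and their theorem does not address approximation. Yet the model is natural with very few segments, as the following examples show.

**Example 1.** Each sensor in a network shifts its level once, in response to one of $c$ events. Dating the events is a clustered segmentation problem with $k=2$.

**Example 2.** Each of many genomic profiles has one amplified or deleted region, and $c$ such regions recur in the population. Locating them is the case $k=3$. Profiles with several altered regions lead to larger $k$.

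We show that these cases differ in their computational complexity. For the squared error, our contributions are the following.

- For two segments, we prove NP-hardness and give a polynomial-time approximation scheme (PTAS).
- For three segments, we give a constant-factor approximation and rule out a PTAS unless P = NP. This algorithm is the main technical result.
- For four or more segments, and also for two clusters with unbounded $k$, we show that it is NP-complete even to decide whether the error can be zero.

Section 2 defines the problem, reviews earlier work, and states the main theorem. Section 3 presents the two algorithms, and Section 4 concludes. The hardness proofs are in the Appendix.

## 2. DESCRIPTION OF THE PROBLEM

The input consists of $d$ *dimensions* $s_1,\dots,s_d\in\mathbb Q^n$. *Boundary* $t\in\{1,\dots,n-1\}$ separates positions $t$ and $t+1$. A *$k$-segmentation* $\sigma$ is a set of $k-1$ boundaries.

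We use the variance cost in its usual least-squares form: $f(s|\sigma)$ is the sum of the squared deviations of the values of $s$ from their segment means. Equivalently, it is the squared distance from $s$ to the subspace of sequences that are constant on each segment. For a nonempty collection $\Sigma$ of segmentations, let $F(s)=\min_{\sigma\in\Sigma}f(s|\sigma)$.

**PROBLEM 1** ([12]). *Given $s_1,\dots,s_d$ and integers $k\le n$ and $c\le d$, find a collection $\Sigma$ of at most $c$ $k$-segmentations that minimizes $\sum_iF(s_i)$.*

Since $\sqrt F$ is the distance to a set, any two sequences satisfy
$$F(s)\le 2F(s')+2\|s-s'\|^2. \tag{1}$$
Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Powers of two may have negative exponents.

### 2.1 Connections to related work

The closest result is Theorem 1 of [12], which proves NP-hardness for real-valued sequences by a reduction from SET COVER with unbounded $c$ and $k$. We know of no earlier approximation guarantee for Problem 1 with a fixed $k\ge2$ and unbounded $c$. The problem belongs to the family introduced by Kleinberg et al. [14]. Approximation schemes are known for clustering time series under the Fréchet distance [10], but they concern a different objective and a constant number of clusters.

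Deciding whether the error can be zero amounts to packing overlapping sets into bins, as studied in virtual machine colocation [17]. Our results on zero error are short translations of known NP-complete graph problems [11, 13]. Deriving inapproximability from a zero-cost question is familiar from covering points by lines [16].

For $k=3$ we obtain a $c$-median problem in the plane in which each client weights the two axes in its own way. There is no common metric, so results for metric clustering do not apply directly. In fact, Chakrabarty et al. [5] show that clustering with three arbitrary metrics admits no finite ratio, although two metrics allow a constant.

Our rounding builds on several known ideas:

- filtering a fractional solution [6, 15];
- rounding bundles of mass above one half while preserving marginals [7];
- routing a flow through balls of geometrically decreasing radii, as Bajpai et al. [3] do for priority $k$-center;
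- piercing pairwise crossing rectangles by means of Dilworth's theorem (see, e.g., [18]).

The recent constant-factor approximation for piercing general rectangles [8] loses a factor in the number of points. Here the number of clusters must stay at most $c$.

### 2.2 Problem complexity

**THEOREM 1.** *For Problem 1 with the squared error, the following hold.*

1. *For $k=2$ and every $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximation can be computed in time $n^{O(1/\varepsilon^2)}$ times a polynomial in the input size. The problem is NP-hard, and it has no fully polynomial approximation scheme unless P = NP.*
2. *For $k=3$, an $O(1)$-approximation can be computed in polynomial time. There is no PTAS unless P = NP.*
3. *Deciding whether the optimum is zero is NP-complete for every fixed $k\ge4$ with $c$ part of the input, and for every fixed $c\ge2$ with $k$ part of the input. In these cases no polynomial-time algorithm has a finite approximation ratio unless P = NP.*

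*The algorithms are deterministic and allow any $c$. The lower bounds hold for binary sequences; in parts 1 and 2 they take $c$ as part of the input.*

The remaining cases are polynomial. The case $k=1$ is trivial, the case $c=1$ is solved by dynamic programming [4], and exhaustive search suffices when both $c$ and $k$ are fixed.

## 3. ALGORITHMS

### 3.1 An approximation scheme for two segments

A 2-segmentation is a single boundary. The farther a boundary is from a dimension's best boundary and from the ends of the sequence, the less precisely that dimension needs to know it.

**LEMMA 1.** *Let $p$ minimize $f(s|p)$. If $|t-t'|\le\delta\min(|t-p|,\,t,\,n-t)$, then $f(s|t')\le(1+4\sqrt\delta)^2f(s|t)$.*

PROOF. We may assume that $s$ has mean zero and norm one. Let $\phi_t$ be the indicator vector of $\{1,\dots,t\}$ minus its mean. Let $D$ be the sine of the angle between two lines through the origin. This is a metric, since it equals the operator norm of the difference of the two orthogonal projections. We have $f(s|t)=D(s,\phi_t)^2$, and for $t_1\le t_2$ a direct computation gives
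$$D(\phi_{t_1},\phi_{t_2})^2=(t_2-t_1)\,\frac{n}{t_2(n-t_1)}.$$
The last fraction lies between the maximum and the sum of $1/t_2$ and $1/(n-t_1)$. With $m=\min(t,n-t)$ and $\Delta=|t-p|$, it follows that
$$D(\phi_t,\phi_{t'})^2\le\frac{2\delta\min(\Delta,m)}{m}\le\frac{4\delta\Delta}{m+\Delta}\le4\delta\,D(\phi_t,\phi_p)^2 .$$
By the choice of $p$, we have $D(\phi_t,\phi_p)\le2D(s,\phi_t)$. Hence $D(s,\phi_{t'})\le(1+4\sqrt\delta)D(s,\phi_t)$. □

Set $\delta=\varepsilon^2/144$, so that the factor in Lemma 1 is at most $1+\varepsilon$. Halve $\{1,\dots,n-1\}$ recursively to obtain a balanced binary tree of intervals. Call a node $I$ *$p$-fine* if
$$|I|-1\le\delta\operatorname{dist}(I,\{0,p,n\}).$$
Let $W_p$ consist of the root and the children of all nodes that are not $p$-fine. These sets have four properties.

- Each depth has $O(1/\delta)$ nodes that are not $p$-fine, so $|W_p|=O(\delta^{-1}\log n)$.
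- The maximal $p$-fine nodes lie in $W_p$ and partition the boundaries. One of them is $\{p\}$.
- For each node $I$, the set $\{p:I\in W_p\}$ is an interval.
- An internal node $I$ and its children lie together in $W_p$ for every $p\in I$.

Encode $\Sigma$ by bits $z_I$ that tell whether $\Sigma$ meets $I$. An assignment of bits encodes a feasible solution exactly when each internal bit is the OR of its children's bits and between $1$ and $c$ leaf bits are set.

Let $p_i$ be a best boundary for $s_i$. Charge $s_i$ the minimum of $\max_{t\in I}f(s_i|t)$ over the maximal $p_i$-fine nodes $I$ with $z_I=1$. By Lemma 1, this charge lies between $F(s_i)$ and $(1+\varepsilon)F(s_i)$. It depends only on the bits in $W_{p_i}$.

We minimize the total charge by dynamic programming over $p=1,\dots,n-1$. A state records the bits in $W_p$ and the number of chosen boundaries up to $p$. It must satisfy the OR constraints contained in $W_p$, and it pays the charges of the dimensions with $p_i=p$. Consecutive states must agree on their common bits, and the count increases by $z_{\{p\}}$ at step $p$.

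By the last two properties, the state sequences with final count in $[1,c]$ correspond exactly to the feasible solutions. There are $n^{O(1/\varepsilon^2)}$ states, which proves the upper bound in Theorem 1(1).

### 3.2 A constant-factor approximation for three segments

We replace the dimensions by geometric requests and solve a linear program. We represent each segmentation $\{t,t'\}$ by both $(t,t')$ and $(t',t)$, which turns the fractional solution into a mass of $2c$ in the plane. A network flow rounds this mass to $2c$ points that serve every request twice. Finally, we reduce these points to $c$.

#### 3.2.1 From dimensions to requests

There are two kinds of requests. Their *weights* $\alpha,\beta$ are powers of two.

- A *single request* $(p,\alpha)$ has *cap* $\pi=\alpha\min(p,n-p)/64$. Its cost under $\sigma$ is $\min(\pi,\alpha\operatorname{dist}(p,\sigma))$.
- A *pair request* $(p,q,\alpha,\beta)$, with $p<q$, has cap $\pi=\min(\alpha u,\beta v)/64$, where $u=\min(p,q-p)$ and $v=\min(q-p,n-q)$. Its cost under $\sigma=\{t<t'\}$ is $\min(\pi,\max(\alpha|t-p|,\beta|t'-q|))$.

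The cost of a request under $\Sigma$ is its least cost under a member of $\Sigma$.

**LEMMA 2.** *For each dimension $s$ we can compute a number $e_0\ge0$ and at most two requests such that, for every $\Sigma$, the value $F(s)$ is within constant factors of $e_0$ plus the costs of these requests.*

PROOF. Let $g$ be the best three-segment fit to $s$, and let $e_0=\|s-g\|^2\le F(s)$. By (1), $F(s)=\Theta(e_0+F(g))$. It remains to represent $F(g)$, for which we use two observations.

First, moving a jump of size $a$ by $\Delta$ positions changes a sequence by a vector of norm $|a|\sqrt\Delta$. Moving it to $0$ or $n$ removes it.

Second, suppose that $g$ jumps by $a$ at $p$ and is constant on the $u$ positions on each side of $p$. Then
$$f(g|\sigma)\ge\tfrac12a^2\min(u,\operatorname{dist}(p,\sigma)), \tag{2}$$
because one segment contains $\min(u,\operatorname{dist}(p,\sigma))$ of these positions on each side.

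If $g$ is constant, no request is needed. If $g$ has one jump $a$ at $p$, the two observations show that the single request $(p,\alpha)$ works, where $\alpha$ is $a^2$ rounded down to a power of two.

Now let $g$ have nonzero jumps $a,b$ at $p<q$. Create the pair request whose weights are $a^2,b^2$ rounded down, and let $X$ be its cost under $\Sigma$. Put
$$e_1=f(g|\{q\})=a^2\frac{p(q-p)}q,\qquad e_2=f(g|\{p\})=b^2\frac{(q-p)(n-q)}{n-p}.$$
Then $e_1=\Theta(\alpha u)$ and $e_2=\Theta(\beta v)$. By symmetry assume $e_2\le e_1$, so that $\pi=\Theta(e_2)$.

Let $g'$ be the best fit to $g$ with the single boundary $p$. Its jump is $a'=a+b(n-q)/(n-p)$. The inequality $e_2\le e_1$ gives $b^2(n-q)/(n-p)\le a^2$, and so $|a'|\le2|a|$. Since $g'$ has at most one jump, it suffices to prove
$$F(g)=\Theta(X+F(g')).$$

For the upper bound, if $X<\pi$, then moving both jumps gives $F(g)=O(X)$. If $X=\pi$, then (1) gives $F(g)\le2e_2+2F(g')=O(X+F(g'))$.

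For the lower bound, if $F(g)\ge\pi/2$, then $X\le2F(g)$ and $F(g')\le2e_2+2F(g)=O(F(g))$. Otherwise, let $\sigma$ attain $F(g)$. By (2), both $\alpha\operatorname{dist}(p,\sigma)$ and $\beta\operatorname{dist}(q,\sigma)$ are at most $2F(g)<\pi$. The two distances are thus below $(q-p)/64$, so they are attained by different boundaries, in the right order. Hence $X\le2F(g)$. Also $F(g')\le4a^2\operatorname{dist}(p,\sigma)=O(F(g))$. □

It is therefore enough to approximate the least total cost of the requests.

#### 3.2.2 The fractional solution

Solve the linear program
$$\min\sum_{j,\sigma}\omega_{j\sigma}\operatorname{cost}_j(\sigma)\quad\text{subject to}\quad\sum_\sigma\omega_\sigma=c,\quad\sum_\sigma\omega_{j\sigma}=1,\quad0\le\omega_{j\sigma}\le\omega_\sigma,$$
where $j$ ranges over requests and $\sigma$ over 3-segmentations. Let $C_j$ be the contribution of request $j$. Then $\sum_jC_j$ is at most the least total cost.

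For each $\sigma=\{t,t'\}$, place mass $\omega_\sigma$ at both $(t,t')$ and $(t',t)$. Split these masses into polynomially many *atoms*, each of mass less than one. We write $\mu$ for mass.

Every request produces two *clients*, which inherit its cap. A client has a center $o=(o_x,o_y)$ and a pair of weights.

- A pair request gives center $(p,q)$ with weights $(\alpha,\beta)$, and center $(q,p)$ with weights $(\beta,\alpha)$.
- A single request gives two clients with center $(p,p)$, one with weights $(\alpha,0)$ and one with weights $(0,\alpha)$.

From now on $(\alpha,\beta)$ denotes the weights of the client under discussion. Its distance to a point is
$$\ell(x,y)=\max(\alpha|x-o_x|,\beta|y-o_y|),$$
and $\ell(P)$ is its least distance to a point of $P$.

Fix a small $\xi>0$, to be chosen at the end. Perturb the atoms so that their $x$-coordinates are distinct and their $y$-coordinates are distinct, moving each coordinate by at most $\xi$ divided by the largest weight. For a client, let $B(r)$ be the set of atoms with $\ell\le r$, and let
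$$\theta(r)=\max(0,1-\mu(B(r))).$$
Before the perturbation, for each $r<\pi$, its request $j$ assigns at least $\theta(r)$ to segmentations of cost above $r$. After the perturbation we therefore have
$$\int_0^\pi\theta(r)\,dr\le C_j+\xi. \tag{3}$$

Let $\rho$ be the least radius with $\mu(B(\rho))\ge1$. It is positive, because $B(0)$ has at most one atom. Let $\tau$ be the power of two with
$$\min(\rho,\pi)/16<\tau\le\min(\rho,\pi)/8.$$

#### 3.2.3 Gates

A *shape* $\lambda=(w,h)$ has a width and a height. It defines the $\lambda$-distance $\max(|x-x'|/w,|y-y'|/h)$. One of the two entries may be infinite, and shapes are compared coordinatewise. A client has shape $\lambda(r)=(r/\alpha,r/\beta)$ at radius $r>0$, where $r/0=\infty$.

A *$\lambda$-core* is a set of atoms of mass greater than $1/2$ and $\lambda$-diameter at most $1/4$. It is also a core for every larger shape.

A *gate* is a set $G$ of atoms together with a shape $\lambda$ and disjoint subsets called *cells*, such that:

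- the finite entries of $\lambda$ are powers of two;
- $G$ has $\lambda$-diameter at most $3$;
- every cell has mass less than one;
- every $\lambda$-core that meets $G$ lies inside one cell.

**LEMMA 3.** *In polynomial time we can construct a family of gates with the following properties, where (b)–(d) hold for every client.*

*(a) If two gates share an atom, one is strictly wider and the other strictly taller.*

*(b) If $\rho<\pi$, some gate of mass at least one and shape at most $\lambda(2\rho)$ lies in $B(17\rho)$.*

*(c) If $\mu(B(\tau/8))>1/2$, some gate of shape at least $\lambda(\tau)$ meets $B(\tau/8)$.*

*(d) If a gate of finite width and height meets $B(\pi)$ and has shape at least $\lambda(r)$, then $r\le6\pi$.*

PROOF. *Making one gate.* Call $(o,\lambda)$ *sparse* if every set of atoms that lies within $\lambda$-distance $2$ of $o$ and has $\lambda$-diameter at most $1$ has mass less than one.

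Suppose this holds, and consider the $\lambda$-cores lying within distance $2$ of $o$. If two of them are at distance at most $1/2$, their union has diameter at most $1$ and mass less than one, so they intersect. Intersection is therefore an equivalence relation on these cores. The unions of the classes are disjoint, and each has diameter at most $1/2$ and mass less than one.

Given a set $Z$ of atoms within distance $1$ of $o$, form its *closure* by adding the class unions that meet $Z$, and take these unions as cells. The closure lies within distance $3/2$ of $o$. A core that meets it lies within distance $7/4$ of $o$, so it belongs to a class. The union of that class meets $Z$ or a cell, and hence is a cell. Thus the closure is a gate.

To compute closures and test sparseness, it suffices to examine the polynomially many sets of atoms cut out by axis-parallel rectangles.

*First round.* For each client with $\rho<\pi$, let $r$ be the power of two in $[\rho,2\rho)$. Start with the client's center $o$, the shape $\lambda=\lambda(r)$, and $Z=B(r)$. While $(o,\lambda)$ is not sparse, replace $Z$ by a violating set, move $o$ to the center of its bounding rectangle, and halve $\lambda$.

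Throughout, $Z$ has mass at least one and lies within $\lambda$-distance $1$ of $o$. It contains two atoms that differ in both coordinates, so the loop ends after polynomially many steps. The closure of the final $Z$ is a candidate gate. In the client's distance the center has moved by at most $2r+r+\dots\le4r$, so the candidate lies in $B(11\rho)$.

Scan the candidates so that smaller shapes come first. Keep a candidate unless it meets a kept gate whose shape is at most its own. The kept gates satisfy (a). They also satisfy (b), since a gate of shape at most $\lambda(2\rho)$ that meets $B(11\rho)$ lies in $B(17\rho)$.

*Second round.* Consider each client with $\mu(B(\tau/8))>1/2$. Its center and the shape $\lambda(\tau)$ form a sparse pair, because $2\tau<\rho$. The set $Z=B(\tau/8)$ is a core. Its closure is thus a single cell, a union of cores that meet $Z$, and it lies in $B(3\tau/8)$. This closure is a candidate.

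Scan these candidates so that larger shapes come first. Keep a candidate unless it meets a kept gate $G$, from either round, whose shape is at least its own. In that case one of the candidate's cores meets $G$ and hence lies in $G$, so $Z$ meets $G$. This proves (c).

For (a), it remains to exclude a first-round gate that meets the candidate and has shape at most $\lambda(\tau)$. Such a gate would place mass at least one in $B(4\tau)$, which contradicts $4\tau<\rho$.

*Property (d).* This is vacuous for clients of single requests. For $z=(x,y)$ put
$$U(z)=\operatorname{dist}(x,\{0,y,n\}),\qquad V(z)=\operatorname{dist}(y,\{0,x,n\}).$$
A client of a pair request has $\pi=\min(\alpha U(o),\beta V(o))/64$. A point $z$ with $\ell(z)\le11\pi$ differs from $o$ by at most $U(o)/4$ horizontally and $V(o)/4$ vertically. Each of $x,y,n-x,n-y,|x-y|$ therefore differs from its value at $o$ by at most half of that value. So $U(z)/U(o)$ and $V(z)/V(o)$ lie in $[1/2,3/2]$.

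A gate of finite shape $(w,h)$ was made by a client of a pair request, say with center $o'$ and cap $\pi'$. It lies in that client's ball of radius $11\pi'$. Its shape is at most that client's shape at radius $2\pi'$, so $w\le U(o')/32$ and $h\le V(o')/32$. If the gate meets $B(\pi)$, then $U(o')\le3U(o)$ and $V(o')\le3V(o)$. Hence $\min(\alpha w,\beta h)\le6\pi$. □

#### 3.2.4 Rounding by a flow

**LEMMA 4.** *In polynomial time we can list a probability distribution on multisets $P$ of $2c$ points such that every client satisfies*
$$\mathbb E\min(\pi,\ell(P))=O\Big(\int_0^\pi\theta(r)\,dr\Big).$$
*Each point has the $x$-coordinate of some atom and the $y$-coordinate of some atom.*

PROOF. *The network.* Give each gate a *central arc*. Give each of its cells an *entry arc* leading to the tail of the central arc and an *exit arc* leaving its head.

Each atom sends its mass from a source to a sink through all gates that contain it, in order of decreasing width. Within a gate it uses the central arc, together with the entry and exit arcs of its cell if it has one. From the source, between gates, and into the sink, it uses *private arcs* that no other atom uses. By (a), the network is acyclic, and along every path the widths strictly decrease and the heights strictly increase.

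This flow has value $2c$. By integrality of flow polytopes [1], it is a convex combination of polynomially many integral flows of value $2c$, in which each arc carries its original flow rounded up or down. Such a combination can be computed in polynomial time. Draw a flow from it. Private, entry and exit arcs then carry at most one unit.

Decompose the flow into $2c$ paths. At each gate, pair the incoming and outgoing units so that the entry and exit arcs of a cell lie on the same path whenever both carry flow. For each path, output the point whose $y$-coordinate comes from the atom of its first arc and whose $x$-coordinate comes from the atom of its last arc.

*Drift along a path.* The atoms of consecutive private arcs lie in a common gate. Suppose a path enters a gate of width $w$ on a private arc of atom $z$. Then its output differs from $z$ horizontally by at most
$$3(w+w/2+\cdots)=6w.$$
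Similarly, if it leaves a gate of height $h$ on a private arc of $z$, its output differs from $z$ vertically by at most $6h$. The horizontal difference is zero for an arc into the sink, and the vertical difference is zero for an arc from the source.

Fix a client and let $Y=\min(\pi,\ell(P))$. If $\rho<\pi$, some path crosses the gate given by (b), and the drift bounds give $\ell(P)\le29\rho$. Otherwise $Y\le\pi\le\rho$. In every outcome, therefore,
$$Y=O(\tau). \tag{4}$$

*Smaller radii.* We claim that for every power of two $r\le\tau/8$,
$$\Pr[\ell(P)>49r]\le10\sum_{r\le r'\le\pi}\theta(r'), \tag{5}$$
where $r'$ ranges over powers of two. We may assume $\theta(r)<1/2$, since otherwise the claim is trivial.

For a gate $G$, let $r(G)$ be the largest positive number such that $\lambda(8r(G))$ is at most the shape of $G$, or zero if there is none. Let $\mathcal G$ be the set of gates that meet $B(r)$ and have $r(G)\ge r$. The gate given by (c) contains the core $B(\tau/8)$, so it belongs to $\mathcal G$.

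For $G\in\mathcal G$, the set $B(r(G))$ is a core for the shape of $G$, so it lies in one cell of $G$. In particular, all gates of $\mathcal G$ contain $B(r)$. List them as $G_1,\dots,G_m$ by decreasing width, and put $r_i=\min(r(G_i),r(G_{i+1}))$.

Every atom of $B(r_i)$ travels directly from $G_i$ to $G_{i+1}$. Indeed, a gate $G$ between them on its route would be wider than $G_{i+1}$ and taller than $G_i$. It would thus have $r(G)\ge r_i$, contain the core $B(r_i)$, and belong to $\mathcal G$.

Consider the following $m+1$ events:

- flow enters $G_1$ on a private arc of an atom of $B(r)$;
- for each $i<m$, flow passes from $G_i$ to $G_{i+1}$ on a private arc of an atom of $B(r_i)$;
- flow leaves $G_m$ on a private arc of an atom of $B(r)$.

The arcs of any one event all feed the same entry arc or are all fed by the same exit arc. At most one of them carries flow, so the probability of the event is the total mass of their atoms. The failure probabilities are therefore $\theta(r)$, $\theta(r_i)$ and $\theta(r)$, respectively.

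Suppose all the events occur. By the pairing rule, one path uses all the arcs that witness them. Let it enter $G_1$ on an arc of $z\in B(r)$. The preceding gate, if there is one, contains $z$ and is not in $\mathcal G$. As it is wider than $G_1$, its height must be less than $8r/\beta$. The drift bound shows that the output $(x,y)$ satisfies $\beta|y-o_y|\le49r$. The symmetric argument at $G_m$ gives $\alpha|x-o_x|\le49r$. Hence
$$\Pr[\ell(P)>49r]\le2\theta(r)+2\sum_{G\in\mathcal G}\theta(r(G)).$$

For $G\in\mathcal G$, the value $r(G)$ is a power of two, and $G$ has the same width or the same height as $\lambda(8r(G))$. By (a), each value thus occurs at most twice. By (d), a gate of $\mathcal G$ with $r(G)>\pi$ has an infinite side, and by (a) there are at most two such gates. Since $\theta$ is nonincreasing, (5) follows.

Finally, summing over powers of two and using (4) and (5), we obtain
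$$\mathbb EY=O\Big(\sum_{r\le\tau/8}r\Pr[Y>49r]\Big)=O\Big(\sum_{r'\le\pi}r'\theta(r')\Big)=O\Big(\int_0^\pi\theta(r)\,dr\Big).\qquad\square$$

#### 3.2.5 From $2c$ points to $c$ segmentations

Rectangles below are closed and axis-parallel, intervals are closed, and dilation is about the center.

**LEMMA 5.** *Consider finitely many rectangles and intervals whose side lengths are powers of two. Suppose there are $2c$ points such that, counting multiplicity, each rectangle contains at least two of the points and each interval contains at least two of their $4c$ coordinates.*

*Then we can find at most $c$ points in polynomial time such that, after dilation by $5$, each rectangle contains one of them and each interval contains one of their coordinates. Every coordinate is the midpoint of an interval or of a projection of a rectangle.*

PROOF. *Filtering.* Scan the rectangles by increasing area. Discard a rectangle if it meets a kept rectangle that is neither wider nor taller than it. Of two kept rectangles that meet, one is then strictly wider and the other strictly taller.

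Next scan the intervals by increasing length. Discard an interval if it meets a kept interval, or a projection of a kept rectangle, that is no longer than itself. The kept intervals are disjoint. By the triangle inequality, it suffices to serve the kept objects with dilation $3$.

*A partial order.* Order the kept rectangles by the transitive closure of the following relation: $R\prec R'$ if they meet and $R$ is wider. Let $A$ be a maximum antichain. Let $A^+$ be the set of rectangles at or above a member of $A$, and $A^-$ the set of those at or below one. These two sets cover all kept rectangles and intersect in $A$.

Form a poset $Q$ from disjoint copies of $A^+$, of $A^-$ with its order reversed, and of the kept intervals. Put an interval above a member of $A^+$ if it meets that member's $x$-projection, and above a member of $A^-$ if it meets that member's $y$-projection. Then take the transitive closure.

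Each given point $(x,y)$ defines two chains of $Q$. One consists of the members of $A^+$ that contain the point and the kept interval, if any, that contains $x$. The other uses $A^-$ and $y$. These $4c$ chains cover every element at least twice, so every antichain of $Q$ has size at most $2c$.

*A chain partition.* Dilworth's theorem [9] says that a finite poset can be partitioned into as many chains as its largest antichain has elements. So each of $A^+$ and the reversed $A^-$ splits into $|A|$ chains, and the bottoms of these chains are the members of $A$. Add the intervals as singleton chains.

Chain partitions correspond to bipartite matchings between elements and their predecessors. The bottoms are the elements with no matched predecessor. Augment our matching to a maximum one. Augmentation creates no new bottoms, and the copies of $A$ remain bottoms because they are minimal. By Dilworth's theorem the result has at most $2c$ chains. Of these, $2|A|$ start at the copies of $A$, and the others are singleton intervals.

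*Choosing the points.* Serve the singleton intervals in pairs, using their midpoints as coordinates. This takes at most $c-|A|$ points.

For each member of $A$, join its two chains and insert the intermediate rectangles implied by transitivity. Read the $x$-projections of all these rectangles in increasing order of $\prec$, followed by the interval at the $A^+$ end if there is one. Consecutive members of this list meet, and each is at most half as long as the previous one. The midpoint $x$ of the last member thus lies in the 3-dilation of every member.

Choose $y$ in the same way, reading in the opposite direction. The point $(x,y)$ serves both chains. □

We can now complete the algorithm. Take each $P$ listed by Lemma 4 and undo the perturbation of its coordinates. This changes distances by at most $\xi$. For request $j$, with cap $\pi_j$, let $R_j$ be the larger of the distances of its two clients to $P$. By (3) and Lemma 4,
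$$\mathbb E\min(\pi_j,R_j)=O(C_j+\xi).$$

For each request with $R_j<\pi_j$, round $R_j+\xi$ up to a power of two $r$. Create the interval $[p\pm r/\alpha]$ for a single request, and the rectangle $[p\pm r/\alpha]\times[q\pm r/\beta]$ for a pair request. Then sort the two coordinates of each point of $P$.

The hypothesis of Lemma 5 holds. Each interval contains an original $x$-coordinate and an original $y$-coordinate. For a pair request, $R_j<\pi_j$ forces the points nearest to its two clients to lie on opposite sides of the diagonal. They are thus different members of $P$, and both lie in the rectangle after sorting.

Read each point returned by Lemma 5 as a segmentation. If its coordinates coincide, add an arbitrary second boundary; if no point is returned, take any segmentation. Request $j$ then costs at most $10(\min(\pi_j,R_j)+\xi)$. For a pair request this uses the fact that any point at weighted distance less than $\pi_j$ from $(p,q)$ has $x<y$.

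Return the best solution over all listed $P$. If there are $N$ requests, its cost satisfies $X\le K(\sum_jC_j+N\xi)$ for an absolute constant $K$. Any nonzero cost is at least $\alpha_{\min}/64$, where $\alpha_{\min}$ is the least weight of a request. Choosing $\xi=\alpha_{\min}/(128KN)$ therefore gives $X\le2K\sum_jC_j$. All numbers involved have polynomial bit length. Together with Lemma 2, this proves the upper bound in Theorem 1(2).

## 4. CONCLUSIONS

With squared error and an unbounded number of clusters, clustered segmentation has three levels of approximability, assuming P ≠ NP. Two segments admit a PTAS, three admit a constant factor but no PTAS, and four or more admit no finite factor.

Our constant for three segments is large, and we have neither optimized it nor evaluated the algorithms experimentally. Finding the best constant remains open. So does the question of whether the exponent of $n$ in the two-segment scheme can be made independent of $\varepsilon$.

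## Appendix

We prove the lower bounds of Theorem 1. Each reduction starts from a graph with vertices $1,\dots,\nu$ and $m\ge1$ edges.

**Two segments.** We reduce from VERTEX COVER [11] with budget $c$. We use the values $\pm1$; mapping them to $0$ and $1$ divides all errors by four.

Let $N=(2m+1)\nu$, and take $N$ blocks of length $4N$, so that $n=4N^2$. The middle $\nu$ blocks represent the vertices. Create one dimension per edge. In the blocks of its two endpoints, it has $2N$ values $+1$ followed by $2N$ values $-1$. In all other blocks its values alternate.

Each dimension has mean zero. If $S_t$ is its $t$-th prefix sum, then
$$f(s|t)=n-\frac{nS_t^2}{t(n-t)}.$$
Call the subtracted term the *gain*. It satisfies three bounds.

- At the midpoint of an endpoint block, $S_t^2=n$, so the gain is at least $4$.
- Inside an endpoint block, $S_t^2\le n$ and $|t-n/2|\le n/(4m+2)$, so the gain is at most $4+1/(m(m+1))$.
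- At every other boundary, $|S_t|\le1$, so the gain is at most $2$.

A vertex cover of size at most $c$ thus gives error at most $m(n-4)$. If there is no such cover, some edge has gain at most $2$ in every solution. The total gain is then below $4m-1$, and the error exceeds $m(n-4)+1$. This proves NP-hardness. The relative gap is at least $1/(mn)$, which also excludes a fully polynomial scheme. □

**Three segments.** Minimum vertex cover in graphs of maximum degree three has no PTAS unless P = NP [2]. Given such a graph, let $L=4m$ and $n=(\nu+1)L$, and place vertex $v$ at position $vL$. The dimension of an edge is $1$ at the positions of its endpoints and $0$ elsewhere. Thus
$$f(s|\sigma)=2-\sum_{\text{segments }I}\frac{\big(\sum_{t\in I}s[t]\big)^2}{|I|}.$$

Segments of length at least $L$ contribute at most $4/L=1/m$ to this sum in total. A shorter segment that contains a vertex position must be the middle segment, and it contains only one such position. We then say that $\sigma$ *selects* that vertex. This segment contributes at most $1$ for an incident edge and nothing for any other edge. A solution whose selected vertices leave $M$ edges uncovered therefore has error at least $m+M-1$.

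Isolating the position of a vertex gives error at most $1$ on each incident edge. When $c$ is the minimum size of a cover, the optimum is thus at most $m$. A $(1+\varepsilon)$-approximation then has $M\le\varepsilon m+1\le3\varepsilon c+1$, and it yields a cover of size at most $(1+3\varepsilon)c+1$.

Try all values of $c$, and search exhaustively for covers of size below $1/\varepsilon$. This gives a $(1+4\varepsilon)$-approximation for vertex cover, so a PTAS for $k=3$ would imply P = NP. □

**Zero error.** Membership in NP is immediate. For a set $E$ of boundaries, let $s_E$ be the binary sequence that starts with $0$ and changes value exactly at $E$. Then $f(s_E|\sigma)=0$ if and only if $E\subseteq\sigma$. Take $n=\nu+1$ and identify vertices with boundaries.

*Fixed $k\ge4$.* Holyer [13] proved that, for every fixed $r\ge3$, it is NP-complete to decide whether the edges of a graph can be partitioned into copies of $K_r$. Take $r=k-1$. We may assume that $c=m/\binom r2$ is an integer and that $\nu\ge r$.

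Create the dimension $s_e$ for every edge $e$. Zero error means that $c$ sets of $r$ vertices together contain all edges. Each set contains at most $\binom r2$ edges, so this happens exactly when the sets induce edge-disjoint copies of $K_r$ that partition the edges.

*Fixed $c\ge2$.* Given a graph and an integer $b$ with $1\le b\le\nu/2$, it is NP-complete to decide whether there are disjoint sets $X,Y$ of $b$ vertices with every vertex of $X$ adjacent to every vertex of $Y$ [11, problem GT24].

First let $c=2$ and $k=\nu-b+1$. Create $s_E$ for every singleton $E$ and for every nonadjacent pair $E$. Two segmentations are the complements of two $b$-sets $X$ and $Y$. They have zero error exactly when no such $E$ meets both $X$ and $Y$. For singletons this says that $X$ and $Y$ are disjoint. For nonadjacent pairs it says that they are completely joined.

For $c>2$, append $c-2$ disjoint groups of $k-1$ new boundaries, and add $s_E$ for each group $E$. Each new dimension forces a segmentation that fits no other dimension. The remaining two segmentations must fit the original instance, where the new boundaries are of no use. □
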